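\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\dist}{\operatorname{dist}}

\title{Size-Independent Critical Clearing Time under Arbitrarily Many Faults in Lossless Networks of Subexponential Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation-free estimates of the critical clearing time (CCT) compare one network-wide Lyapunov function with one threshold, so they deteriorate as more lines fail together. We ask when this deterioration is real. The setting is the lossless structure-preserving model with self-clearing line outages, degrees and parameters in fixed ranges, and operating line angles bounded away from $\pi/2$. Suppose that the number of buses within $r$ lines of any bus grows subexponentially in $r$. We prove that, for every positive damping, the CCT has a positive lower bound independent of the number of faulted lines and of the network size. The reason is that the region of attraction contains a maximum-norm ball of size-independent radius. No exponential growth bound suffices: for every exponential rate there are $n$-bus trees, growing at most at that rate, whose CCT decays as a power of $n$. For quadratic growth we give a closed-form certificate that covers all sets of faulted lines at once. With $k$ faults and generator damping at least $d$, the CCT is then at least a constant times $\max\{k^{-1/2},d\}$, and this law is optimal in the worst case up to a polylogarithmic factor.
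\end{abstract}

\section{Introduction}

Large blackouts usually involve several contingencies within a short time. Such events cannot be screened one by one, because the number of sets of lines that may trip together is exponential in the size of the grid. Time-domain simulation and the controlling unstable equilibrium method \cite{Chiang} both need a fault-on trajectory for each set. Multiple contingencies are therefore where a simulation-free certificate is needed most.

Vu, Al Araifi, Elmoursi and Turitsyn \cite{Source} obtained such a certificate for one faulted line. They take a function from the Lyapunov Functions Family (LFF) of \cite{LFF}, bound its growth rate during the fault, and deduce a lower bound on the critical clearing time (CCT). The faulted line may be unknown \cite{Source,Robust}, and an approximate algebraic formula for the CCT appears in \cite{Roberts}. The paper \cite{Source} closes by proposing an extension to multiple faults, and by asking for bounds that reduce the conservativeness expected in that case.

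The obstacle is common to direct methods. The threshold is set by the weakest line, while the injected energy adds up over all faults. For $k$ faults the energy method thus gives a clearing time of order $k^{-1/2}$. It is not obvious that this is pessimistic. A lightly damped grid carries electromechanical waves, and waves from many distant faults might focus on one line.

Focusing can be excluded when the damping dominates the inertia. The swing equations then preserve a partial order \cite{BM}, or are close to a first-order Kuramoto model \cite{DB}. Synchronous machines typically operate far from this regime. For general damping, Lyapunov estimates of the region of attraction \cite{LFF,Robust,CL} involve sums over the whole network. Second-order networks are also known to be fragile under scaling in other settings, such as directed rings \cite{TBS}. We know of no earlier size-independent region of attraction for sparse networks that allows arbitrarily weak damping.

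The objective of this paper is to show that the answer is governed by the volume growth of the graph. For lossless networks with parameters in fixed ranges and self-clearing faults, we prove the following.
\begin{itemize}
\item Under subexponential growth, any positive damping gives a CCT bounded below independently of the number of faults and of the number $n$ of buses (Theorems \ref{thm:roa} and \ref{thm:cct}).
\item For every exponential rate, however small, there are trees of at most that growth rate and of fixed damping whose CCT is at most $n^{-\alpha}$ (Theorem \ref{thm:tree}).
\item Under quadratic growth, the natural condition for a grid laid out on a map, the certificate is explicit (Theorem \ref{thm:quad}). The worst-case CCT for $k$ faults and damping $d$ is $\max\{k^{-1/2},d\}$ up to a polylogarithmic factor (Theorems \ref{thm:cct} and \ref{thm:grid}).
\end{itemize}
The networks may be irregular and heterogeneous, and no spectral gap is assumed.

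Several tools come from other fields. Time-weighted and localized energies are classical for damped wave equations \cite{TY}, and the special role of dimension two in energy-flux arguments is known from \cite{Sli}. For subexponential growth we use a space-time gradient norm of Koch--Tataru type \cite{KT}, and the Combes--Thomas resolvent estimate \cite{CT} in the manner of \cite{Sturm}. We also use an entropy bound related to \cite{BDKY} and to thermodynamic uncertainty relations \cite{KS}. Nonlinear stability against merely bounded perturbations was proved for periodic wave trains in \cite{deRijk}. That proof relies on a periodic structure which our networks lack.

Section \ref{sec:model} presents the model and the stability certificates. Section \ref{sec:cct} turns them into bounds on the CCT. Section \ref{sec:examples} gives the networks that show optimality, and Section \ref{sec:conclusion} discusses what remains open. The proofs are in the Appendix.

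\section{Localized Certificates for Transient Stability}
\label{sec:model}

We use the lossless structure-preserving model \cite{BH} on a finite connected graph with $n\ge2$ buses:
\begin{equation}\label{eq:swing}
m_i\ddot\delta_i+d_i\dot\delta_i+\sum_{j\sim i}a_{ij}\sin(\delta_i-\delta_j)=p_i .
\end{equation}
Buses with $m_i>0$ are called generators. Buses with $m_i=0$ are called loads, although $p_i$ may have either sign. Write $\delta_{ij}=\delta_i-\delta_j$, and let $\delta^*$ be the operating equilibrium. For $\Lambda\ge1$ and $0<d\le1$, the class $\mathcal C(\Lambda,d)$ consists of the networks in which
\begin{itemize}
\item every bus has at most $\Lambda$ neighbors;
\item every line has $1/\Lambda\le a_{ij}\le\Lambda$ and $|\delta^*_{ij}|\le\pi/2-1/\Lambda$;
\item every generator has $1/\Lambda\le m_i\le\Lambda$ and $d\le d_i\le\Lambda$;
\item every load has $1/\Lambda\le d_i\le\Lambda$.
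\end{itemize}
A network has \emph{growth at most} $\mathcal B$ if, for each integer $r\ge0$, at most $\mathcal B(r)$ buses lie within graph distance $r$ of any bus. The function $\mathcal B$ is \emph{subexponential} if $r^{-1}\log\mathcal B(r)\to0$.

Put $x=\delta-\delta^*$ and
\[
F_{ij}(y)=a_{ij}\big(\sin(\delta^*_{ij}+y)-\sin\delta^*_{ij}\big),\qquad U_{ij}(y)=\int_0^yF_{ij}.
\]
When the argument is omitted, it is $x_i-x_j$. A trajectory \emph{recovers} if $\dot x\to0$ and $x$ tends to a constant vector $c\mathbf 1$. Angles are real numbers, so a net pole slip counts as a failure.

Let $\mathcal Q$ be the polytope where $|\delta_{ij}|\le\pi/2$ on every line. A trajectory that stays in $\mathcal Q$ recovers. Indeed, the energy $\frac12\sum m_i\dot x_i^2+\sum_{\text{lines}}U_{ij}$ has derivative $-\sum d_i\dot x_i^2$, and $\sum(d_ix_i+m_i\dot x_i)$ is conserved. By strict convexity of the $U_{ij}$, the only equilibria in $\mathcal Q$ are $x=c\mathbf 1$, so LaSalle's principle applies. A line with $|\delta_{ij}|=\pi/2$ has $U_{ij}\ge b$, where
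\[
b=\min_{\text{lines}}a_{ij}\Big(\cos\delta^*_{ij}-\big(\tfrac\pi2-|\delta^*_{ij}|\big)\sin|\delta^*_{ij}|\Big)>0 .
\]

The first certificate tests each bus separately. Define
\[
q=\max_i\frac1{d_i}\sum_{j\sim i}a_{ij},\qquad \bar\mu=\max\Big\{\max_i\frac{m_i}{d_i},\ \frac1{6q}\Big\},
\]
\begin{equation}\label{eq:Vi}
V_i=\frac12d_ix_i^2+m_ix_i\dot x_i+\frac{3\bar\mu}2\Big(m_i\dot x_i^2+\sum_{j\sim i}U_{ij}\Big).
\end{equation}

\begin{theorem}\label{thm:quad}
Let a network in $\mathcal C(\Lambda,d)$ have growth at most $\nu(1+r)^2$. If the initial angles lie in $\mathcal Q$ and the initial state satisfies
\[
\max_iV_i\le\frac{b}{40\,\nu q},
\]
then the trajectory stays in $\mathcal Q$ and recovers.
\end{theorem}

The proof, in Appendix \ref{app:quad}, uses one Lyapunov function for each line and each time horizon $T$. That function sees about $T$ buses, and it contains the energy with the weight $T$. The two factors cancel under quadratic growth. For faster growth they do not, and a different argument is needed. It is given in Appendix \ref{app:roa} and yields the central result of the paper.

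\begin{theorem}\label{thm:roa}
Let $\mathcal B$ be subexponential. There are $\varepsilon_0>0$ and $C$, depending only on $\Lambda$, $d$ and $\mathcal B$, such that the following holds for every network in $\mathcal C(\Lambda,d)$ of growth at most $\mathcal B$. Let $\varepsilon\le\varepsilon_0$. If $|x_i(0)|\le\varepsilon$ at all buses and $|\dot x_i(0)|\le\varepsilon$ at all generators, then the trajectory stays in $\mathcal Q$, recovers, and satisfies
\[
|x_i(t)|\le C\varepsilon,\qquad|\dot x_i(t)|\le\frac{C\varepsilon}{\sqrt{1+t}}\qquad\text{for all $i$ and all $t\ge0$.}
\]
\end{theorem}

\begin{remark}
No single member of the LFF certifies such a region. Consider a network of generators in $\mathcal C(\Lambda,d)$ and the estimate $\{x\in\mathcal Q:V(x)<V_{\min}\}$ of \cite{Source}, normalized by $V(0)=0$. At zero velocity, $V$ is comparable on $\mathcal Q$ to a positive semidefinite quadratic form, with constants depending on $\Lambda$. Moving one bus by at most $\pi$ reaches the flow-out boundary. Hence each diagonal entry of this form is at least $cV_{\min}$. Its average over $x\in\{\pm\varepsilon\}^n$ is then at least $cn\varepsilon^2V_{\min}$. So the estimate contains all these states only if $\varepsilon=O(n^{-1/2})$.
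\end{remark}

\section{Screening Multiple Contingencies without Simulations}
\label{sec:cct}

A \emph{fault} removes a set of lines from \eqref{eq:swing} during $[0,\tau]$, starting from rest at $\delta^*$. The lines are then reclosed. Let $\tau_k$ be the supremum of the times $\bar\tau$ such that the network recovers from every fault on at most $k$ lines with duration $\tau\le\bar\tau$. Let $\tau_\infty=\min_k\tau_k$. This is the CCT against all sets of lines, including sets that split the grid into islands.

\subsection{Bounding the Fault-Cleared State}

Because the certificates use the maximum norm, the fault-on dynamics can be bounded bus by bus. Put $A_i=2\sum_{j\sim i}a_{ij}$. Whichever lines are out, $|m_i\ddot x_i+d_i\dot x_i|\le A_i$. For $\tau\le1$ the fault-cleared state therefore satisfies
\begin{equation}\label{eq:faulton}
|m_i\dot x_i+d_ix_i|\le A_i\tau,\qquad m_i|\dot x_i|\le A_i\tau,\qquad|x_i|\le R_i\tau ,
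\end{equation}
where $R_i=A_i/(2m_i)$ at generators and $R_i=A_i/d_i$ at loads. Define
\[
K_i=\frac{A_i^2}{2d_i}+\frac{3\bar\mu A_i^2}{2m_i}+\frac{3\bar\mu}4\sum_{j\sim i}a_{ij}(R_i+R_j)^2,
\]
with the middle term omitted at loads.

\subsection{Lower Bounds on the Critical Clearing Time}

The following bounds are proved in Appendix \ref{app:cct}.

\begin{theorem}\label{thm:cct}
Consider a network in $\mathcal C(\Lambda,d)$.
\begin{itemize}
\item[(a)] If its growth is at most a subexponential function $\mathcal B$, then $\tau_\infty\ge\tau_0$, where $\tau_0>0$ depends only on $\Lambda$, $d$ and $\mathcal B$.
\item[(b)] If its growth is at most $\nu(1+r)^2$, then
\begin{equation}\label{eq:closed}
\tau_\infty\ge\min\Big\{1,\ \sqrt{\frac{b}{40\,\nu q\max_iK_i}}\Big\}.
\end{equation}
Moreover, for all $k\ge1$, with $c>0$ depending only on $\Lambda$,
\begin{equation}\label{eq:law}
\tau_k\ge c\max\{k^{-1/2},\ d/\sqrt\nu\}.
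\end{equation}
\end{itemize}
\end{theorem}

The law \eqref{eq:law} has a simple reading. A wave crosses about $1/d$ lines before it is damped, and about $\nu/d^2$ buses lie within that range. Once $k$ exceeds this number, the bound stops decreasing.

\subsection{Use in Contingency Screening}

The constant $\nu$ depends only on the topology and is found by breadth-first search. After that, \eqref{eq:closed} takes one pass over the lines for each operating point. A clearing time below \eqref{eq:closed} certifies every set of faulted lines. Since only \eqref{eq:faulton} is used, the lines may also open and close in any order within $[0,\tau]$. A longer clearing time gives no conclusion.

\section{Worst-Case Networks}
\label{sec:examples}

\subsection{Trees of Slow Exponential Growth}

The growth condition in Theorems \ref{thm:roa} and \ref{thm:cct}(a) cannot be replaced by any exponential bound.

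\begin{theorem}\label{thm:tree}
For every $\kappa>0$ there are $\Lambda,d,C,\alpha>0$ and tree networks in $\mathcal C(\Lambda,d)$, with arbitrarily many buses $n$ and growth at most $Ce^{\kappa r}$, such that $\tau_\infty\le n^{-\alpha}$.
\end{theorem}

A branching bus has one parent and two children. A disturbance that depends only on the level therefore experiences a nonreciprocal coupling, and it is amplified as on a directed ring. The proof is in Appendix \ref{app:tree}.

\subsection{Square Grids}

The law \eqref{eq:law} has the right exponents in both $k$ and $d$.

\begin{theorem}\label{thm:grid}
There are absolute constants $\Lambda$ and $\vartheta_0>0$ with the following property. If $\vartheta=\max\{k^{-1/2},d\}\le\vartheta_0$, then some planar network in $\mathcal C(\Lambda,d)$ of growth at most $3(1+r)^2$ has
\[
\tau_k\le\vartheta\log^5(1/\vartheta).
\]
\end{theorem}

The network is a square grid with two pendant buses. Its power flows are arranged so that the fault launches a wave that focuses at the center. The proof is in Appendix \ref{app:grid}.

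\begin{remark}
Both constructions use heavily loaded pendant lines, which convert a small frequency excursion into a failure. The loading margin of these lines is fixed, independently of $n$ and $k$. The two theorems concern the worst case over a class. They do not say that every network of exponential growth is fragile.
\end{remark}

\section{Conclusions and Path Forward}
\label{sec:conclusion}

For lossless networks of subexponential growth with parameters in fixed ranges, the CCT does not tend to zero as self-clearing faults multiply. When a direct method predicts that it does, the loss comes from summing over the whole network. For exponential growth the decay can be real. For quadratic growth the worst-case dependence on the number of faults and on the damping is determined up to logarithms.

Several questions remain. The constants in Theorem \ref{thm:roa} were not optimized, and \eqref{eq:closed} is conservative. We make no claim that it improves on \cite{Source} for one fault in a small system. Optimizing the weights of Appendix \ref{app:quad} by semidefinite programming may give better values. Losses, voltage dynamics and permanent outages are not covered. Neither are faults spread over an unbounded period.

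\section{Appendix}

\subsection{Proof of Theorem \ref{thm:quad}}
\label{app:quad}

Suppose that some line reaches $\pm\pi/2$, for the first time at $t_1\ge0$. Let $o$ be an endpoint of that line. Put
\[
\theta=t+3\bar\mu,\qquad T=t_1+3\bar\mu,\qquad\sigma=(2qT)^{-1/2}\le1,\qquad\varphi_i=e^{-\sigma\dist(o,i)},\qquad\varphi_{ij}=\frac{\varphi_i+\varphi_j}2 .
\]
Let $\mu_i=m_i/d_i$ and $y_i=x_i+\mu_i\dot x_i$, and consider
\begin{align*}
V&=\sum_i\varphi_i\Big(\frac{d_ix_i^2}2+m_ix_i\dot x_i+\frac{\theta m_i\dot x_i^2}2\Big)+\theta\sum_{\text{lines}}\varphi_{ij}U_{ij}\\
&=\sum_i\varphi_i\Big(\frac{d_iy_i^2}2+\frac{(\theta-\mu_i)m_i\dot x_i^2}2\Big)+\theta\sum_{\text{lines}}\varphi_{ij}U_{ij}.
\end{align*}
All terms of the second expression are nonnegative on $[0,t_1]$, and $V(0)=\sum_i\varphi_iV_i$. With $z=x+\theta\dot x$, differentiation gives
\[
\dot V=\sum_i\varphi_i\Big(\frac32m_i-\theta d_i\Big)\dot x_i^2-\sum_{\text{lines}}\varphi_{ij}\big((x_i-x_j)F_{ij}-U_{ij}\big)-\sum_{\text{lines}}F_{ij}(\varphi_i-\varphi_j)\frac{z_i+z_j}2 .
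\]
The first sum is at most $-\frac\theta2\sum\varphi_id_i\dot x_i^2$.

In $\mathcal Q$ we have $0\le F'_{ij}\le a_{ij}$. Comparing derivatives shows that $yF_{ij}(y)-U_{ij}(y)\ge F_{ij}(y)^2/(2a_{ij})$. Also $(\varphi_i-\varphi_j)^2/(\varphi_i+\varphi_j)\le\sigma^2\varphi_i$ for neighbors, because $(e^\sigma-1)\tanh(\sigma/2)\le\sigma^2$. By Young's inequality, the last two terms of $\dot V$ total at most
\[
\sum_iz_i^2\sum_{j\sim i}\frac{a_{ij}(\varphi_i-\varphi_j)^2}{2(\varphi_i+\varphi_j)}\le\frac1{4T}\sum_i\varphi_id_iz_i^2\le\frac1{2T}\sum_i\varphi_id_iy_i^2+\frac\theta2\sum_i\varphi_id_i\dot x_i^2 .
\]
Here we used $z_i^2\le2y_i^2+2\theta^2\dot x_i^2$ and $\theta\le T$. Hence $\dot V\le V/T$, and $V(t_1)\le eV(0)$.

The growth bound gives
\[
\sum_i\varphi_i\le(1-e^{-\sigma})\sum_{r\ge0}\nu(1+r)^2e^{-\sigma r}\le\frac{2\nu}{(1-e^{-\sigma})^2}\le\frac{4\nu qT}{(1-1/e)^2}.
\]
On the line that reaches $\pm\pi/2$ we have $\varphi_{ij}\ge(1+1/e)/2$ and $U_{ij}\ge b$. Therefore
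\[
b\le\frac{8e}{(1+1/e)(1-1/e)^2}\,\nu q\max_iV_i\le39.8\,\nu q\max_iV_i<b .
\]
This is a contradiction. So the trajectory stays in $\mathcal Q$ and recovers. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:roa}}
\label{app:roa}

Here $C$ and $\lesssim$ involve constants depending only on $\Lambda$, $d$ and $\mathcal B$. The symbol $\|\cdot\|$ denotes the maximum norm over buses, or the induced operator norm. Products, absolute values and inequalities of vectors are taken componentwise. The growth assumption enters only through
\[
\Sigma(\sigma)=\sum_{r\ge0}\mathcal B(r)e^{-\sigma r}<\infty\qquad(\sigma>0).
\]

Put $w_{ij}=a_{ij}\cos\delta^*_{ij}$, $\mu=\operatorname{diag}(m_i/d_i)$ and
\[
(Lu)_i=\sum_{j\sim i}\frac{w_{ij}}{d_i}(u_i-u_j),\qquad|\nabla u|_i^2=\sum_{j\sim i}\frac{w_{ij}}{d_i}(u_i-u_j)^2 .
\]
Then $L(u^2)=2uLu-|\nabla u|^2$, and \eqref{eq:swing} becomes
\[
\mu\ddot x+\dot x+Lx=N(x),\qquad N(x)_i=\frac1{d_i}\sum_{j\sim i}\big(w_{ij}(x_i-x_j)-F_{ij}\big).
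\]
Write $\Delta_hu(t)=u(t+h)-u(t)$ and $\Delta_h^2=\Delta_h+\Delta_{-h}$. Taylor's formula gives
\begin{equation}\label{eq:N}
\begin{gathered}
|N(u)|\lesssim|\nabla u|^2,\qquad|\partial_tN(u)|\lesssim|\nabla u||\nabla\dot u|,\\
|\Delta_h^2N(u)|\lesssim|\nabla u||\nabla\Delta_h^2u|+|\nabla\Delta_hu|^2+|\nabla\Delta_{-h}u|^2 .
\end{gathered}
\end{equation}

The matrices $P_r=e^{-rL}$ are stochastic. For $0<\ell\le\infty$ define the seminorms
\[
Y_\ell[g](t)=\Big\|\int_0^\ell P_r|g(t-r)|\,dr\Big\|,\qquad G_\ell[u](t)=Y_\ell\big[|\nabla u|^2\big](t)^{1/2}.
\]
They satisfy
\begin{equation}\label{eq:sub}
Y_{\ell+\ell'}[g](t)\le Y_\ell[g](t)+Y_{\ell'}[g](t-\ell),\qquad Y_\ell\big[|\nabla u||\nabla v|\big]\le G_\ell[u]\,G_\ell[v].
\end{equation}
If $\dot u+Lu=g$, then $(\partial_t+L)u^2=2ug-|\nabla u|^2$. Duhamel's formula for $u^2$ then yields
\begin{equation}\label{eq:cacc}
G_\ell[u](t)\le\sup_{[t-\ell,t]}\|u\|+Y_\ell[g](t).
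\end{equation}

\emph{Step 1: an entropy estimate.} The gain $\eta\to0$ in the next lemma is what lets any damping overcome any inertia.

\begin{lemma}\label{lem:entropy}
There is a nonincreasing function $\eta$ on $[1,\infty)$, depending only on $\Lambda,d,\mathcal B$ and tending to $0$, such that for all $\ell\ge1$ and all continuous $g$,
\begin{equation}\label{eq:entropy}
\Big(\int_0^\ell|LP_rg(r)|\,dr\Big)^2\le\eta(\ell)^2\,\ell\int_0^\ell P_r|\nabla g(r)|^2dr .
\end{equation}
Moreover, $\|LP_\ell\|\le\eta(\ell)/\sqrt\ell$.
\end{lemma}

\emph{Proof.} Fix a bus $o$ and put $\psi_j(r)=(P_r)_{oj}/d_j$. Then $\sum d_j\psi_j=1$, and $\dot\psi=-L\psi$ because $w$ is symmetric. The entropy $H=-\sum d_j\psi_j\log\psi_j$ has $H(0)=\log d_o$ and
\[
\dot H=\sum_{\text{lines}}w_{ij}(\psi_i-\psi_j)(\log\psi_i-\log\psi_j)\ \ge\ I:=\sum_{\text{lines}}w_{ij}\frac{(\psi_i-\psi_j)^2}{\psi_i+\psi_j}.
\]
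For each $\sigma>0$, Jensen's inequality gives
\[
H\le\sigma\sum_jd_j\psi_j\dist(o,j)+\log\sum_jd_je^{-\sigma\dist(o,j)}.
\]
At time $\ell$ the first sum is at most $C\ell$, since $\|L\dist(o,\cdot)\|\le C$. Thus $\int_0^\ell I\le\eta(\ell)^2\ell$, where
\[
\eta(\ell)^2=\inf_{\sigma>0}\Big(C\sigma+\frac{\log(C\Sigma(\sigma))}\ell\Big)\longrightarrow0 .
\]
Next, $(LP_rg)_o=\sum_{\text{lines}}w_{ij}(\psi_i-\psi_j)(g_i-g_j)$. By the Cauchy--Schwarz inequality its square is at most $I(r)\,(P_r|\nabla g|^2)_o$. A second application, in $r$, proves \eqref{eq:entropy}. For the last claim take $g(r)=P_{\ell-r}g_0$ and use \eqref{eq:cacc}. \hfill$\square$

Since $\|L\|\lesssim1$, we also have $\|LP_r\|\lesssim(1+r)^{-1/2}$ for all $r\ge0$.

\emph{Step 2: reduction to an a priori estimate.} Let $x$ be a trajectory that recovers and whose initial state has size at most $\varepsilon\le1$. Put $X=\chi x$, where $\chi(t)$ is smooth, vanishes for $t\le0$ and equals $1$ for $t\ge1$. On the whole real line,
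\begin{equation}\label{eq:X}
\mu\ddot X+\dot X+LX=f,\qquad f=N(X)+f_0 .
\end{equation}
The function $f_0$ is smooth and supported in $[0,1]$. By Gronwall's inequality and the equation, $x$ and its first three derivatives are $O(\varepsilon)$ on $[0,1]$. Hence $f_0$, $\dot f_0$ and $\ddot f_0$ are $O(\varepsilon)$.

Choose an even Schwartz function $\phi$ with $\hat\phi$ supported in $\frac12\le|\xi|\le2$ and $\sum_{\omega\in2^{\mathbb Z}}\hat\phi(\xi/\omega)=1$ for $\xi\ne0$. Let $u_\omega$ be the convolution in time of $u$ with $\omega\phi(\omega\,\cdot)$. Define
\[
\varrho(t)=\sqrt{1+|t|},\qquad W_\omega(t)=(1+\omega\varrho(t))^{3/2},
\]
\[
[u]_\omega=\sup_tW_\omega(t)\|u(t)\|,\qquad\|u\|_\omega=[u]_\omega+\sup_tW_\omega(t)\,G_{\omega^{-2}}[u](t).
\]
We have $|\varrho(t+s)-\varrho(t)|\le\min\{|s|/2,\sqrt{|s|}\}$. So $W_\omega$ varies by a bounded factor on intervals of length $\omega^{-2}$. Also, translation by $s$ has norm at most $(1+\omega|s|)^{3/2}$ for both norms. Convolution with $\omega\phi_1(\omega\,\cdot)$ is therefore bounded uniformly in $\omega$, for any fixed Schwartz function $\phi_1$. This gives Bernstein's inequalities: each time derivative of $X_\omega$ costs a factor $C\omega$ in either norm, and $X_\omega$ has a primitive of norm at most $C/\omega$ times its own.

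Set
\[
S=\sup_t\|X(t)\|,\qquad\Gamma=\sup_tG_\infty[X](t),\qquad\Theta=\sup_\omega(1+\omega)\|X_\omega\|_\omega,\qquad Z=S+\Gamma+\Theta .
\]
Steps 3--5 prove that
\begin{equation}\label{eq:apriori}
Z\le1\quad\Longrightarrow\quad Z\le C_0(\varepsilon+Z^{3/2}).
\end{equation}

We first explain why this suffices. For a fixed network, the equilibrium is exponentially stable modulo constants. The set of recovering initial states is thus open. On it, $|\nabla x|$ and all time derivatives of $x$ decay exponentially, locally uniformly in the initial state. The seminorm $Z$ is dominated by
\[
\sup_t\|X\|+\sup_t(1+|t|)^2\big(\|\,|\nabla X|\,\|+\|\dot X\|+\|\partial_t^3X\|\big).
\]
So $Z$ is finite and continuous on that set.

Now multiply an arbitrary initial state of size at most $\varepsilon$ by $s\in[0,1]$. Consider the set of $s$ for which the trajectory recovers and $Z\le2C_0\varepsilon$. It contains $0$. For $\varepsilon\le\varepsilon_0$ it is open, by \eqref{eq:apriori}. It is closed, because a limit trajectory satisfies $\|x\|\lesssim\varepsilon$, stays in $\mathcal Q$, and hence recovers. So the set contains $1$.

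Finally, $\dot X$ is a Schwartz function, so it is the sum of its dyadic pieces. Bernstein's inequalities give
\begin{equation}\label{eq:decay}
\|\dot X(t)\|\lesssim\sum_\omega\frac{\Theta\,\omega}{W_\omega(t)}\lesssim\frac\Theta{\varrho(t)},\qquad\|\ddot X(t)\|\lesssim\sum_\omega\frac{\Theta\,\omega^2}{(1+\omega)W_\omega(t)}\lesssim\frac\Theta{\varrho(t)^{3/2}} .
\end{equation}
Together with $Z\le2C_0\varepsilon$, this gives the bounds in the theorem.

\emph{Step 3: the linear estimate.} We claim that
\begin{equation}\label{eq:linear}
\Theta\lesssim\mathcal F:=\sup_{\omega,t}W_\omega(t)\big(\|f_\omega(t)\|+Y_{\omega^{-2}}[f_\omega](t)\big).
\end{equation}
Let $u=X_\omega$, so that $\dot u+Lu=f_\omega-\mu\ddot u$.

Consider first small $\omega$. Let $\ell=\theta\omega^{-2}\ge1$, with $\theta\le\frac12$ to be chosen. Average the identity
\[
u(t)=P_ru(t-r)+\int_0^rP_s(f_\omega-\mu\ddot u)(t-s)\,ds
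\]
over $r\in[\ell,2\ell]$. In the first term write $u=\dot U$, with $U$ the primitive above, and integrate by parts in $r$. By Lemma \ref{lem:entropy}, the average of this term has norm at most $(2/\ell+\eta(\ell)/\sqrt\ell)\sup_{[t-2\ell,t]}\|U\|$. The term with $\ddot u$ is at most $C\ell\sup_{[t-2\ell,t]}\|\ddot u\|$. By Bernstein's inequalities,
\[
[u]_\omega\le C\Big(\frac\omega\theta+\frac{\eta(\theta\omega^{-2})}{\sqrt\theta}+\theta\Big)[u]_\omega+\mathcal F .
\]
Choose $\theta$ small, and then $\omega_0\le1$ small, so that the coefficient of $[u]_\omega$ is at most $\frac12$ for $\omega\le\omega_0$. Then $[u]_\omega\le2\mathcal F$, and \eqref{eq:cacc} gives $\|u\|_\omega\lesssim\mathcal F$.

For $\omega>\omega_0$ we use the resolvent. Let $|\xi|\ge\omega_0/4$ and $J(\xi)=\mathrm i\xi-\mu\xi^2$, and suppose $(L+J)v=g$. Fix a bus $o$ and let $\varphi_j=e^{-\sigma\dist(o,j)}$ with $\sigma\le1$. Multiply the $j$th equation by $d_j\varphi_j\bar v_j$, sum, and take imaginary parts. Each line contributes $w_{ij}(\varphi_i-\varphi_j)\operatorname{Im}(v_i\bar v_j)$. Thus
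\[
(|\xi|-C\sigma)\sum_jd_j\varphi_j|v_j|^2\le\sum_jd_j\varphi_j|g_j||v_j| .
\]
Fix $\sigma$ with $C\sigma\le\omega_0/8$. Then $|v_o|\lesssim\Sigma(\sigma)^{1/2}\|g\|/|\xi|$. So $\mathcal R=(L+J)^{-1}$ exists and $\|\mathcal R\|\lesssim1/|\xi|$.

Moreover $\|\mathcal RJ\|=\|1-\mathcal RL\|\lesssim1$, $\|J^{-1}J'\|\le2/|\xi|$ and $\|J^{-1}J''\|\le2/\xi^2$. Differentiating $\mathcal R'=-\mathcal RJ'\mathcal R$ gives $\|\mathcal R^{(j)}\|\lesssim|\xi|^{-1-j}$ for $j\le3$. Multiply $\mathcal R$ by a smooth cutoff in $\xi/\omega$ that equals $1$ on the support of $\hat\phi$ and is supported in $\frac14\le|\xi/\omega|\le4$. The inverse Fourier transform $\mathcal K$ of the product satisfies $\|\mathcal K(s)\|\lesssim(1+\omega|s|)^{-3}$, and $u=\mathcal K*f_\omega$. Hence $[u]_\omega\lesssim\mathcal F/\omega$. In this range $\|u\|_\omega\lesssim[u]_\omega$, because the window $\omega^{-2}$ is bounded. This proves \eqref{eq:linear}.

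\emph{Step 4: the nonlinear estimate.} We claim that $\mathcal F\lesssim\varepsilon+Z^2$. By \eqref{eq:N},
\begin{equation}\label{eq:global}
\sup_t\big(\|f(t)\|+Y_\infty[f](t)\big)\lesssim\varepsilon+Z^2 .
\end{equation}
We first show that, for all $h>0$,
\begin{equation}\label{eq:second}
\|\Delta_h^2f(t)\|+Y_{h^2}[\Delta_h^2f](t)\lesssim(\varepsilon+Z^2)\big(h/\varrho(t)\big)^{3/2}.
\end{equation}
For $h>\varrho(t)/2$ this follows from \eqref{eq:global}.

Let $h\le\varrho(t)/2$. Then $\varrho$ is comparable to $\varrho(t)$ on $[t-h-h^2,t+h]$. The contribution of $f_0$ vanishes unless this interval meets $[0,1]$. In that case $\varrho(t)\lesssim1$ and the contribution is $O(\varepsilon h^2)$, which is enough.

For $N(X)$, decompose the differences of $X$ into dyadic pieces. If $h\omega\le1$, a difference of order $j$ gains $(h\omega)^j$ by Bernstein's inequality. If $h\omega>1$, cover a window of length $h^2$ by $\lceil h^2\omega^2\rceil$ windows of length $\omega^{-2}$ and use \eqref{eq:sub}. For $j=1,2$ this gives
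\[
\|\Delta^j_{\pm h}X(t)\|+G_{h^2}[\Delta^j_{\pm h}X](t)\lesssim\Theta\sum_{h\omega\le1}\frac{(h\omega)^j}{W_\omega(t)}+\Theta\sum_{h\omega>1}\frac{h\omega}{W_\omega(t)} .
\]
The right side is $O(\Theta h/\varrho)$ for $j=1$ and $O(\Theta(h/\varrho)^{3/2})$ for $j=2$. By \eqref{eq:N} and \eqref{eq:sub}, $N(X)$ contributes at most a constant times
\[
(S+\Gamma)\Theta(h/\varrho)^{3/2}+\Theta^2(h/\varrho)^2 .
\]
This proves \eqref{eq:second}.

We now bound $\mathcal F$. If $\omega\varrho(t)\le2$, then $W_\omega(t)\lesssim1$ and \eqref{eq:global} suffices. Otherwise $\varrho$ is comparable to $\varrho(t)$ on $[t-\omega^{-2},t]$. Since $\phi$ is even and has mean zero,
\[
f_\omega=\int_0^\infty\omega\phi(\omega h)\,\Delta_h^2f\,dh .
\]
Cover $[t-\omega^{-2},t]$ by $\lceil(\omega h)^{-2}\rceil$ windows of length $h^2$, and apply \eqref{eq:second}. With $s=\omega h$ we get
\[
\|f_\omega(t)\|+Y_{\omega^{-2}}[f_\omega](t)\lesssim\frac{\varepsilon+Z^2}{(\omega\varrho(t))^{3/2}}\int_0^\infty|\phi(s)|(1+s^{-2})s^{3/2}ds .
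\]
The integral is finite, which proves the claim. With Step 3,
\begin{equation}\label{eq:Theta}
\Theta\lesssim\varepsilon+Z^2 .
\end{equation}

\emph{Step 5: bounds on $S$ and $\Gamma$.} Suppose that $u$ vanishes for $t\le0$ and that $\mu\ddot u+\dot u+Lu=g$. Duhamel's formula for $u+\mu\dot u$ reads
\[
u(t)+\mu\dot u(t)=\int_0^tP_rg(t-r)\,dr+\int_0^tLP_r\,\mu\dot u(t-r)\,dr .
\]
Since $\int_0^t(1+r)^{-1/2}\varrho(t-r)^{-1}dr\le\pi$, it follows that
\[
\Big\|u(t)-\int_0^tP_rg(t-r)\,dr\Big\|\lesssim\sup_s\varrho(s)\|\dot u(s)\| .
\]
Apply this to $u=X$. Apply it also to $u=X^2$, for which $g=2Xf+2\mu\dot X^2-|\nabla X|^2$. By \eqref{eq:decay}, \eqref{eq:global} and \eqref{eq:Theta},
\begin{equation}\label{eq:SG}
S\lesssim\varepsilon+Z^2,\qquad\Gamma^2\lesssim(\varepsilon+Z^2)^2+\sup_tY_\infty[\dot X^2](t).
\end{equation}

It remains to bound the last term by a small multiple of $\Gamma^2$, up to harmless errors. Put $z=\dot X+\mu\ddot X=f-LX$. Then $\dot z+Lz=\dot f+L\mu\ddot X$. Average Duhamel's formula over the starting times $t-r$ with $0\le r\le\ell$, where $\ell\ge1$. Substituting $z=f-LX$ at the starting time gives
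\[
|z(t)|\le\frac1\ell\int_0^\ell|LP_rX(t-r)|\,dr+\int_0^\ell P_r\big(|f|+|\dot f|+|L\mu\ddot X|\big)(t-r)\,dr .
\]
By \eqref{eq:N} and \eqref{eq:decay}, the last bracket is at most $C(Z|\nabla X|+\zeta)$. Here $\zeta=(\varepsilon+\Theta)\varrho^{-3/2}$ is a square integrable scalar function. Lemma \ref{lem:entropy} and the Cauchy--Schwarz inequality give
\[
z(t)^2\lesssim\Big(\frac{\eta(\ell)^2}\ell+\ell Z^2\Big)\int_0^\ell P_r|\nabla X(t-r)|^2dr+\ell\int_0^\ell\zeta(t-r)^2dr .
\]
Apply $Y_\infty$, and use $P_sP_r=P_{s+r}$ and $|\dot X|\le|z|+C\zeta$. This yields
\[
\sup_tY_\infty[\dot X^2](t)\lesssim\big(\eta(\ell)^2+\ell^2Z^2\big)\Gamma^2+\ell^2(\varepsilon+\Theta)^2,
\]
with a constant independent of $\ell$. Fix $\ell$ so large that the term $\eta(\ell)^2\Gamma^2$ can be absorbed in \eqref{eq:SG}. Then $\Gamma\lesssim\varepsilon+Z^2$. Together with \eqref{eq:Theta} and \eqref{eq:SG}, this gives $Z\lesssim\varepsilon+Z^2$, and \eqref{eq:apriori} follows. \hfill$\blacksquare$

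\subsection{Proof of Theorem \ref{thm:cct}}
\label{app:cct}

Part (a) follows from \eqref{eq:faulton} and Theorem \ref{thm:roa}.

For (b), note that $U_{ij}(y)\le a_{ij}y^2/2$. The first two terms of \eqref{eq:Vi} total at most $(d_ix_i+m_i\dot x_i)^2/(2d_i)$. So \eqref{eq:faulton} gives $V_i\le K_i\tau^2$ at clearing. Let $\tau$ be at most the right side of \eqref{eq:closed}. The last term of $K_i$, together with $\bar\mu q\ge\frac16$ and $\nu\ge1$, gives $a_{ij}(x_i-x_j)^2\le b/5$ throughout the fault. Hence no line reaches $\pm\pi/2$ during the fault, and Theorem \ref{thm:quad} applies. This proves \eqref{eq:closed}.

In $\mathcal C(\Lambda,d)$ the quantities $q$, $\bar\mu$ and $K_i$ are $O(1/d)$, and $b$ is bounded below, with constants depending only on $\Lambda$. So $\tau_k\ge cd/\sqrt\nu$.

The bound $\tau_k\ge ck^{-1/2}$ is the usual energy argument. In the Euclidean norm, the first-order form of \eqref{eq:swing} has a Lipschitz constant depending only on $\Lambda$. Removing $k$ lines adds a forcing of norm $O(\sqrt k)$. For $\tau\le1$ the fault-cleared state has norm $O(\sqrt k\,\tau)$. If $\tau\le ck^{-1/2}$, it lies in $\mathcal Q$ and has energy below $b$, so the trajectory stays in $\mathcal Q$. \hfill$\blacksquare$

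\subsection{A Frequency Sensor}

Fix $v>0$ and a small $\gamma>0$. A \emph{sensor} at a generator $o$ consists of two pendant load buses $o_\pm$ with damping $d_s=\gamma^2/v$. They are joined to $o$ by lines with $a=1$ and $\delta^*_o-\delta^*_{o_\pm}=\pm(\pi/2-\gamma)$. These lines are never faulted, and their operating flows cancel at $o$. Put
\[
y_\pm=\pm(x_o-x_{o_\pm}),\qquad\Phi(y)=\cos(y-\gamma)-\cos\gamma .
\]
Then
\[
\dot y_\pm=\pm\dot x_o-\Phi(y_\pm)/d_s,\qquad y_\pm(0)=0 .
\]
The sensor exerts the force $f=\Phi(y_-)-\Phi(y_+)$ on $o$. It stores the energy $U_s=\int_0^{y_+}\Phi+\int_0^{y_-}\Phi$. Let $M(t)=\max_{[0,t]}|\dot x_o|$.

\begin{lemma}\label{lem:sensor}
Given $B,v,\epsilon>0$, there is $K$ such that the following holds for all small enough $\gamma$. Suppose $|\dot x_o|,|\ddot x_o|\le B$ at all times. Say that the sensor \emph{fires} when $y_+$ or $y_-$ reaches $K\gamma$.
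\begin{itemize}
\item[(i)] From one time unit after firing onward, that variable is at least $K\gamma+c$, where $c>0$ depends only on $B,v,\gamma$. In particular, the network does not recover.
\item[(ii)] If the sensor does not fire during $[0,T]$, where $T\ge1$, then on this interval
\[
|\dot x_o|\le v,\qquad|f|\le\epsilon M,\qquad U_s\ge-\epsilon M^2 .
\]
\end{itemize}
\end{lemma}

\emph{Proof.} As $\gamma\to0$, $-\Phi(\pm K\gamma)/d_s\to v((K\mp1)^2-1)/2$. Choose $K>2$ so that both limits exceed $B$. Then $\dot y_\pm$ has a positive lower bound whenever $y_\pm$ is near $K\gamma$ or near $-K\gamma$. This proves (i). It also shows that $|y_\pm|\le K\gamma$ before firing.

Since $\Phi\le\gamma^2/2$, we have $\dot y_\pm\ge\pm\dot x_o-v/2$. Integrate over a subinterval of $[0,T]$ of length $\sqrt\gamma$ and use $|\ddot x_o|\le B$. This gives $|\dot x_o|\le v/2+(2K+B)\sqrt\gamma\le v$.

Suppose $M(t)\le v/4$, which is less than $\Phi(\gamma)/d_s$. Then, up to time $t$, $y_\pm$ stays in the interval around $0$ on which $\Phi$ is increasing and $|\Phi|\le d_sM(t)$. So $|f|\le2d_sM$ and $U_s\ge0$. If instead $M(t)>v/4$, use $f=O(\gamma^2)$ and $U_s=O(\gamma^3)$. In both cases (ii) holds for small $\gamma$. \hfill$\square$

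In both constructions below, $m_o=1$ and the total line force on $o$ is bounded by an absolute constant. The hypothesis of the lemma then holds with a bound $B$ that depends only on $d_o$.

\subsection{Proof of Theorem \ref{thm:tree}}
\label{app:tree}

\emph{The network.} Fix an integer $\ell>(\log2)/\kappa$. Let $c_r=2$ if $\ell$ divides $r$, and $c_r=1$ otherwise. Take the rooted tree with levels $0,\dots,2R$ in which each bus of level $r<2R$ has $c_r$ children. Each of these buses is a generator with inertia $1$ and damping $d$, and carries a sensor. The growth is at most $C(1+r)2^{r/\ell}\le C'e^{\kappa r}$.

Level $r$ has operating angle $\psi_r$, where $\psi$ is a small sequence of period $3\ell$. Tree lines have $a_{ij}=1/\cos\delta^*_{ij}$. The injection at an interior level is thus
\[
p_r=\tan(\psi_r-\psi_{r-1})+c_r\tan(\psi_r-\psi_{r+1}).
\]
The fault removes all tree lines for a time $\tau$. By symmetry, the motion depends only on the level. At interior levels, $\ddot x_r+d\dot x_r=p_r+f_r$ during the fault, where $f_r$ is the sensor force. Afterwards
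\begin{equation}\label{eq:ring}
\ddot x_r+d\dot x_r+F_{r,r-1}+c_rF_{r,r+1}=f_r .
\end{equation}
We first study these equations, with their sensors, for $r\in\mathbb Z/3\ell\mathbb Z$.

\emph{Linear instability.} The line forces have the linearization
\[
(\mathcal Lu)_r=(u_r-u_{r-1})+c_r(u_r-u_{r+1}).
\]
The transfer matrix of $\mathcal Lu=\lambda u$ over $\ell$ levels has determinant $\frac12$. Its trace is a real polynomial in $\lambda$ of degree $\ell$. Let $\zeta=e^{2\pi\mathrm i/3}$, and choose $\lambda$ so that the trace equals $\zeta+1/(2\zeta)$. This value is not real, so $\lambda$ is not real. The transfer matrix then has the eigenvalue $\zeta$, so $\mathcal L$ has a $3\ell$-periodic eigenvector $u$ with eigenvalue $\lambda$.

Fix $d>0$ so small that $s^2+ds+\lambda=0$ has a root $s_+$ with positive real part. The other root $s_-$ has negative real part. Let $\xi=(x\text{ modulo constants},\ \dot x)$. Let $\mathcal A$ be the matrix of the linearized system without sensor forces, and let $\Pi$ be its spectral projection for the open right half-plane. Then
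\[
\Pi(0,\operatorname{Re}(\lambda u))=\operatorname{Re}\frac{\lambda\,(u,s_+u)}{s_+-s_-}\ne0,
\]
because $u$, $\bar u$ and $\mathbf 1$ are linearly independent. Take $\psi$ to be a small nonzero multiple of $\operatorname{Re}u$. Since $p=\mathcal L\psi+O(|\psi|^3)$, we have $\Pi(0,p)\ne0$.

\emph{Nonlinear instability.} In this part, constants do not depend on $v,\epsilon,\gamma,\tau$ or $T$. Suppose that no sensor of the periodic system fires during $[0,T]$, where $T\ge2$. By Lemma \ref{lem:sensor}, all speeds are at most $v$, and $\xi(\tau)=\tau(0,p)+O(\tau^2)$.

Integrating \eqref{eq:ring} over unit time intervals shows that the net line forces are $O(v)$ on $[\tau,T]$. By the maximum principle, $\mathcal L$ is injective modulo constants. For small $v$ and $\tau\le v$, continuity therefore gives $|\xi|=O(v)$ on $[0,T]$. Hence, after clearing,
\[
|\dot\xi-\mathcal A\xi|\le C(v+\epsilon)\max_{[0,t]}|\xi| .
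\]
Choose $\beta>0$ below all positive real parts of eigenvalues of $\mathcal A$, and put $\mathcal M=\max_{[0,T]}e^{-\beta t}|\xi|$. Apply variation of constants to $(1-\Pi)\xi$ forward from $\tau$, and to $\Pi\xi$ backward from $T$. This gives
\[
\mathcal M\le C\big(\tau+e^{-\beta T}+(v+\epsilon)\mathcal M\big),\qquad c\tau\le|\Pi\xi(\tau)|\le C\big(e^{-\beta T}+(v+\epsilon)\mathcal M\big).
\]
Fix $v$ and $\epsilon$ small, and then $\gamma$ by Lemma \ref{lem:sensor}. This also fixes $\Lambda$. The two inequalities imply $\tau\le Ce^{-\beta T}$. So, for all small $\tau$, some sensor fires before $T=C_1\log(1/\tau)$.

\emph{The finite tree.} Let $D_j(t)$ be the largest difference between the states of the tree and of the periodic system, sensors included, over the levels at distance at least $j$ from both ends. All speeds and generator accelerations are bounded, so $D_0(t)\le Ct$. At interior levels the equations agree, are globally Lipschitz, and couple only adjacent levels. Thus $D_j(t)\le C\int_0^tD_{j-1}$, and
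\[
D_j(t)\le(Ct)^{j+1}/(j+1)! .
\]
Take $R=\lceil C_2T\rceil$ with $C_2$ large. On the middle $3\ell$ levels, the difference up to time $T+1$ then tends to $0$ as $\tau\to0$. By Lemma \ref{lem:sensor}(i), a sensor of the tree also fires, and the tree does not recover.

Finally, $n\to\infty$ as $\tau\to0$, while $n\le\tau^{-1/\alpha}$ for a fixed $\alpha>0$. Hence $\tau_\infty\le\tau\le n^{-\alpha}$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:grid}}
\label{app:grid}

Here implied constants are absolute, $L$ is the combinatorial Laplacian, and $\nabla x$ is the vector of differences along grid lines. Let $\eta>0$ be a small absolute constant, to be fixed below, and put $\epsilon=\eta^2$ and $v=\eta/2$. Define $T$, $\tau$ and $\beta$ by
\[
T\log^2T=1/\vartheta,\qquad\tau=T^{-1}\log^3T,\qquad\beta=\log^{-2}T .
\]
For small $\vartheta_0$, $T$ is large, $dT\le\beta$ and $\tau\le\vartheta\log^5(1/\vartheta)$.

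\emph{A focusing linear wave.} Let $\Omega(\xi)=(4-2\cos\xi_1-2\cos\xi_2)^{1/2}$ on the torus. Choose a smooth even function $\chi\ge0$ of integral $1$, supported in a small annulus around $(\pi,\pi)$. There $\Omega>0$, $0<|\nabla\Omega|\le1$, and the Hessian of $\Omega$ is nondegenerate. For $j\in\mathbb Z^2$ put
\[
u_j(t)=\int\chi\,e^{\mathrm ij\cdot\xi}\,\frac{\sin\Omega t}\Omega\,d\xi,\qquad z(t)=\eta\big(u(t-T)+u(t+T)\big),\qquad\psi_j=2\eta\int\chi\,e^{\mathrm ij\cdot\xi}\,\frac{\cos\Omega T}{\Omega^2}\,d\xi .
\]
Then $\ddot z+Lz=0$, $z(0)=0$ and $\dot z(0)=L\psi$.

We use two standard facts \cite[Ch.~VIII]{Stein}. For a smooth amplitude with this support, the integral against $e^{\mathrm i(j\cdot\xi\pm t\Omega)}$ is $O((1+|t|)^{-1})$, uniformly in $j$. When $j=0$ or $|j|>2|t|$, integration by parts shows that it is $O((1+|t|+|j|)^{-2})$. Let $o$ be the origin and $s=1+T-t$. Using also Plancherel's theorem, we obtain for $0\le t\le T$
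\begin{equation}\label{eq:wave}
\|z\|_2+\|\dot z\|_2\lesssim\eta,\qquad\|z\|_\infty+\|\dot z\|_\infty\lesssim\eta/s,\qquad|\dot z_o|\lesssim\eta/s^2,\qquad\dot z_o(T)=\eta+O(T^{-2}).
\end{equation}
Also $\|\psi\|_2\lesssim1$ and $\|\psi\|_\infty\lesssim1/T$, and the part of $\psi$ in $|j|>2T$ has $\ell^2$ norm $O(1/T)$.

\emph{The network.} Take a square box in $\mathbb Z^2$ centered at $o$, very large in terms of $T$. Its buses are generators with inertia $1$ and damping $d$, except that $d_o=\epsilon$. Attach a sensor at $o$, with $\gamma$ given by Lemma \ref{lem:sensor}. Put $\delta^*_j=\psi_j/\tau$ for $|j|\le2T$ and $\delta^*_j=0$ elsewhere in the box. Grid lines have $a_{ij}=1/\cos\delta^*_{ij}$. The largest operating angle on a grid line is $\lambda\lesssim\log^{-3}T$, and
\begin{equation}\label{eq:cubic}
|F_{ij}(y)-y|\lesssim|y|^3+\lambda y^2,\qquad|U_{ij}(y)-y^2/2|\lesssim y^4+\lambda|y|^3 .
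\end{equation}
The network is planar and has growth at most $3(1+r)^2$. It lies in $\mathcal C(\Lambda,d)$, with $\Lambda$ depending only on $\eta$.

The fault removes, for the time $\tau$, all grid lines with an endpoint in $|j|\le2T$. There are $O(T^2)$ of them, which is at most $k$. Suppose that the sensor does not fire during $[0,T]$. With norms taken over the box, define
\[
\mathcal E(t)^2=\tfrac12\|\dot x-\dot z\|_2^2+\tfrac12\|\nabla x-\nabla z\|_2^2 .
\]
The injections $p_i=\sum_j\tan\delta^*_{ij}$, summed over grid neighbors, satisfy $\|\tau p-L\psi\|_2\lesssim\lambda^2+1/T$. Intact grid lines carry no operating flow. So $\|\dot x(\tau)-\tau p\|_2+\|x(\tau)\|_2\lesssim\tau$, and therefore $\mathcal E(\tau)\lesssim\beta$. Also $M(\tau)\lesssim\tau$. By the proof of Lemma \ref{lem:sensor}, $\Phi(y_\pm)$ has the sign of $y_\pm$ during the fault. So $|y_\pm(\tau)|\le\tau M(\tau)$, and $U_s(\tau)\lesssim\beta$.

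\emph{Relative energy.} Let $E$ be the energy of the box without the sensor. After clearing, $E+U_s$ does not increase. By Lemma \ref{lem:sensor},
\begin{equation}\label{eq:E}
E(t)\le E(\tau)+C\beta+\epsilon M(t)^2 .
\end{equation}
Put $\bar{\mathcal E}(t)=\max_{[\tau,t]}\mathcal E$, and consider times $t\le T$ with $\bar{\mathcal E}(t)\le\eta$. By \eqref{eq:wave}, $M\lesssim\bar{\mathcal E}+\eta/s+\tau$.

Let $I=\langle\dot x,\dot z\rangle+\langle\nabla x,\nabla z\rangle$ and $E_z=\frac12\|\dot z\|_2^2+\frac12\|\nabla z\|_2^2$. By \eqref{eq:wave} and \eqref{eq:cubic},
\begin{equation}\label{eq:rel}
\big|E-I+E_z-\mathcal E^2\big|\lesssim\mathcal E^4+\eta^4/s^2+\lambda .
\end{equation}
With $L$ now the Laplacian of the box,
\[
\dot I=\langle\ddot x+Lx,\dot z\rangle+\langle\dot x,\ddot z+Lz\rangle .
\]
The second term and $\dot E_z$ come from the boundary of the box. For fixed $T$ they tend to $0$ uniformly as the box grows. We take the box so large that both are at most $\beta/T$ in absolute value.

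The first term collects the nonlinear part of the line forces, the damping, and the sensor force. We have $\|\nabla x\|_3^3\lesssim\mathcal E^3+\eta^3/s$. The damping force at $o$ and the sensor force total at most $2\epsilon M$. Hence
\begin{equation}\label{eq:I}
|\langle\ddot x+Lx,\dot z\rangle|\lesssim\frac\eta s\Big(\mathcal E^3+\frac{\eta^3}s+\lambda\Big)+d+\frac{\epsilon\eta M}{s^2}.
\end{equation}
Integrate \eqref{eq:I} from $\tau$ to $t$ and combine the result with \eqref{eq:E} and \eqref{eq:rel}. Since $\lambda\log T+dT\lesssim\beta$ and $\epsilon=\eta^2$, we find
\[
\mathcal E(t)^2\lesssim\beta+\frac{\eta^4}s+\eta^2\bar{\mathcal E}(t)^2+\eta\int_\tau^t\frac{\mathcal E(t')^3}{1+T-t'}\,dt' .
\]
The right side is nondecreasing in $t$, so it also bounds $\bar{\mathcal E}^2$. For small $\eta$ we absorb the third term and obtain
\[
\bar{\mathcal E}(t)^2\le C_1\Big(\beta+\frac{\eta^4}s+\eta\int_\tau^t\frac{\mathcal E(t')^3}{1+T-t'}\,dt'\Big).
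\]

Suppose that $\mathcal E^2\le3C_1(\beta+\eta^4/s)$ holds on $[\tau,t]$. Then the integral is
\[
O\big(\beta^{3/2}\log T+\eta^6s^{-3/2}\big)=O(\beta+\eta^4/s).
\]
For small $\eta$ the bound therefore improves to $2C_1(\beta+\eta^4/s)$. For large $T$ this is less than $\eta^2$. By continuity, the bound holds up to $t=T$. Consequently
\[
\dot x_o(T)\ge\eta-C(\eta^2+\sqrt\beta)>\eta/2=v,
\]
once $\eta$ is fixed small and $\vartheta_0$ is then chosen small. This contradicts Lemma \ref{lem:sensor}(ii). So the sensor fires, the network does not recover, and $\tau_k\le\tau$. \hfill$\blacksquare$

\end{document}
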